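\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\title{\bf Global Analysis of the Identifying Regulation with Adversarial
Surrogates Algorithm for Linear and Nonlinear First Integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
From noisy measurements of a dynamical system, the Identifying Regulation with
Adversarial Surrogates~(IRAS) algorithm tries to learn a non-trivial function that is
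constant along the trajectory. Its convergence has been proved only for a linear first
integral, a particular Gaussian model, and special initial conditions. We give a global
analysis. For linear first integrals we allow any data density with finite second moments
and any Gaussian surrogate. Almost every orbit converges to the first integral if the two
smallest eigenvalues of the data covariance, relative to the surrogate covariance, sum to
at least two. Otherwise, almost every orbit tends to an explicit cycle of period two. In
both cases the sum of two consecutive iterates recovers the first integral. We then treat
nonlinear first integrals spanned by known basis functions, under small bounded noise, and
find the sharp threshold between global exponential convergence and instability.
\end{abstract}

\section{INTRODUCTION}
A first integral of a dynamical system is a function of the state whose value does not
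change as the state evolves. The energy of a frictionless pendulum is one example, and the
total mass in a closed compartmental system is another. When the equations of motion are
unknown, such functions must be learned from measurements, and several machine learning
methods have been designed for this task~\cite{HNN,LT}.

Asking only for a function with small variance on the data leads to constant functions.
IRAS, due to Teichner {\it et al.}~\cite{PNAS}, avoids them by dividing this variance by
the variance under a surrogate distribution, which an adversary reweights at every
iteration.

The closest earlier work, and the only convergence analysis of IRAS that we know, is by
Teichner, Meir and Margaliot~\cite{TMM}. They consider linear functions, Gaussian data with
variance~$\sigma^2<1$ along a vector~$v^1$ and variance one in all orthogonal directions,
and a Gaussian surrogate with covariance~$\bar\sigma^2I$. Their main theorem says that
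IRAS keeps~$v^1$ fixed exactly when~$\bar\sigma<1$. They also prove convergence to~$v^1$
from vectors orthogonal to~$v^1$ if~$\sigma^2<\bar\sigma^2<1$, and from small perturbations
of~$v^1$ if, moreover,~$2\bar\sigma^2<1+\sigma^2$. They leave open the case of a first
integral that is a linear combination of nonlinear basis functions, and the use of the
analysis to improve the algorithm.

It is observed in~\cite{TMM} that IRAS is a self-consistent-field~(SCF) iteration. The
general theory of such iterations gives sharp local rates~\cite{BLL}, and global
convergence under contraction~\cite{CZBL} or monotonicity~\cite{BL} hypotheses. Oscillation
between two states is a known phenomenon for the SCF iteration in Hartree--Fock
theory~\cite{CLB}, where it is derived from a decreasing energy. We use no such hypotheses,
and rely instead on the structure of the adversarial step.

This note makes three contributions.
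(1)~In the linear case we find the limit of almost every orbit, for non-Gaussian data, a
general covariance, every noise level, and every Gaussian surrogate. The limit is either the
first integral or an explicit two-cycle.
(2)~We deduce that adding the last two iterates recovers the first integral with no
condition on the size of the surrogate. This holds even when the first integral is not an
equilibrium.
(3)~For nonlinear basis functions, non-Gaussian surrogates and small noise, we identify a
single number that governs both the existence of an equilibrium and global convergence
to~it.

Two classical ideas enter the linear analysis. One is the secular equation of a rank-one
modification of a symmetric matrix~\cite{Golub}. The other is Coppel's observation that an
interval map without two-cycles has only convergent orbits~\cite{Coppel}. We prove the
versions that we need.

We write~$A'$ for the transpose of~$A$, and~$|\cdot|$ for the Euclidean norm and the matrix
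norm that it induces. The notation~$A\succeq B$ means that~$A-B$ is positive semi-definite.
The letters~$c,C$ denote positive constants whose values may change from line to line.

Section~\ref{sec:iras} recalls the algorithm, and Section~\ref{sec:main} states the results.
Section~\ref{sec:app} applies them to three examples, and Section~\ref{sec:disc} discusses
what remains open. The Appendix contains the proofs.

\section{IRAS algorithm}\label{sec:iras}
We use the formulation in~\cite{TMM}, which works with distributions and with exact
minimization. The measurement~$z\in\R^n$ and the surrogate~$\bar z\in\R^n$ are random
vectors with probability density functions~(PDFs)~$f_z$ and~$f_{\bar z}$. The candidate
first integrals are
\[
g(z;\theta)=\theta'\phi(z),\qquad \theta\in\R^m\setminus\{0\},
\]
where~$\phi$ is a given vector of~$m\ge2$ basis functions. Let~$f_z^\theta$
and~$f_{\bar z}^\theta$ be the PDFs of~$g(z;\theta)$ and~$g(\bar z;\theta)$. Starting from
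the current estimate~$\theta=\theta^i$, one iteration is as follows.

\smallskip
{\bf Step 1.} Form the random vector~$\tilde z$ with PDF
\[
f_{\tilde z}(\xi):=f_{\bar z}(\xi)\,\zeta(g(\xi;\theta)),\qquad
\zeta:=f_z^\theta/f_{\bar z}^\theta,
\]
with~$\zeta:=0$ where the denominator vanishes. The weight depends on~$\xi$ only
through~$g(\xi;\theta)$. Thus~$g(\tilde z;\theta)$ is distributed like~$g(z;\theta)$, while
the conditional distributions on the level sets are those of~$\bar z$:
\begin{equation}\label{eq:cond}
\E F(\tilde z)=\int \E\bigl[F(\bar z)\mid g(\bar z;\theta)=y\bigr]\,f_z^\theta(y)\,dy .
\end{equation}

{\bf Step 2.} With~$\Sigma:=\cov\phi(z)$ and~$\tilde\Sigma(\theta):=\cov\phi(\tilde z)$,
choose~$\theta^{i+1}$ to minimize over~$\omega\neq0$ the ratio
\begin{equation}\label{eq:R}
R(\theta,\omega):=\frac{\omega'\Sigma\,\omega}{\omega'\tilde\Sigma(\theta)\,\omega}.
\end{equation}

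Let~$\lambda(\theta)$ be the minimal value in~\eqref{eq:R}. Since~$R(\theta,\theta)=1$, we
have~$\lambda(\theta)\le1$. We call~$\theta$ an \emph{equilibrium} if it
minimizes~$R(\theta,\cdot)$, that is, if~$\lambda(\theta)=1$. An \emph{orbit} is any
sequence produced by the two steps, with ties broken arbitrarily. The ratio is unchanged by
scaling either argument, so we normalize all iterates.

\section{Main Results}\label{sec:main}
We first treat linear first integrals, at any noise level, and then nonlinear ones.

\subsection{The linear model}
Let~$\phi(z)=z$. The PDF~$f_z$ is arbitrary with finite second moments, so~$\Sigma$ is
positive definite. The surrogate is Gaussian, with any mean and any positive-definite
covariance~$\bar\Sigma$. In this model lengths and angles refer to the inner
product~$\langle\theta,\omega\rangle:=\theta'\bar\Sigma\omega$. We choose the signs of the
iterates so that~$\langle\theta^i,\theta^{i+1}\rangle\ge0$.

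Take an orthonormal basis~$v^1,\dots,v^n$ with~$\Sigma v^k=a_k\bar\Sigma v^k$. Our only
further assumption is that the smallest eigenvalue is simple:
\[
0<a_1<a_2\le\dots\le a_n,\qquad a:=a_1,\quad b:=a_2 .
\]
Thus~$v^1$ is the unique direction in which the data varies least relative to the
surrogate. Suppose, for example, that~$z=x+\eta$, where~$x$ has exactly one linear first
integral up to scale, and~$\eta$ is independent noise with covariance proportional
to~$\bar\Sigma$. Then~$(v^1)'x$ is this first integral. The model in~\cite{TMM} has
$a=\sigma^2/\bar\sigma^2$ and~$a_2=\dots=a_n=1/\bar\sigma^2$.

\subsection{Analysis of the linear model}
The following formula was derived in~\cite[Prop.~2]{TMM} for Gaussian data. It holds
without that assumption.

\begin{Proposition}\label{prop:cov}
In the linear model, every normalized~$\theta$ satisfies
\[
\tilde\Sigma(\theta)=\bar\Sigma+(\theta'\Sigma\theta-1)\,\bar\Sigma\theta\theta'\bar\Sigma .
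\]
\end{Proposition}

Our first main result covers all values of~$a$ and~$b$. Let~$d_i$ be the tangent of the
angle between the lines spanned by~$\theta^i$ and~$v^1$. ``Almost every'' refers to surface
measure on the unit sphere.

\begin{Theorem}\label{thm:lin}
Consider the linear model.
\begin{enumerate}
\item[(a)] Suppose that~$a+b\ge2$. If~$\langle\theta^0,v^1\rangle\ne0$ then the orbit
converges to~$v^1$ or~$-v^1$, and
\[
d_{i+1}\le\rho\,d_i\ \text{ for all } i,\qquad
\rho:=\max\Bigl\{\frac ab,\frac{1-a}{b-1}\Bigr\}.
\]
Here~$\rho<1$ when~$a+b>2$. If~$a<1$ then every orbit, with no condition on~$\theta^0$,
converges to~$v^1$ or~$-v^1$.
\item[(b)] If~$a+b=2$ then~$i\,d_i^2\to a/16$ for almost every~$\theta^0$.
\item[(c)] Suppose that~$a+b<2$, and let~$p_*\in(0,1)$ be the positive root of
\begin{equation}\label{eq:pstar}
(b-a)(2+a+b)\,p=(2-a-b)(a-bp^2).
\end{equation}
For almost every~$\theta^0$ there is a normalized~$w$ with~$\Sigma w=b\bar\Sigma w$ such
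that, after replacing~$v^1$ by~$-v^1$ if necessary,
\[
\theta^i-\frac{v^1+(-1)^i\sqrt{p_*}\,w}{\sqrt{1+p_*}}\to0
\]
at an exponential rate.
\end{enumerate}
\end{Theorem}

The cycle in~(c) is symmetric about~$v^1$. This suggests changing the output of IRAS while
leaving its iterations as they are.

\begin{Corollary}\label{cor:sum}
In the linear model:
\begin{enumerate}
\item[(a)] every orbit converges to~$v^1$ or~$-v^1$ if and only if~$a<1$ and~$a+b\ge2$;
\item[(b)] for all values of~$a<b$ and almost every~$\theta^0$, the normalization
of~$\theta^i+\theta^{i+1}$ converges to~$v^1$ or~$-v^1$.
\end{enumerate}
\end{Corollary}

\begin{Remark}
In the model of~\cite{TMM}, every orbit converges to the first integral exactly
when~$\sigma^2<\bar\sigma^2\le(1+\sigma^2)/2$, and almost every orbit does so exactly
when~$\bar\sigma^2\le(1+\sigma^2)/2$. The sum of two consecutive iterates finds the first
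integral for every~$\bar\sigma>0$. This includes~$\bar\sigma>1$, where~$v^1$ is not an
equilibrium.
\end{Remark}

\subsection{The nonlinear model}
Let~$\phi:\mathcal O\to\R^m$ be real analytic on a connected open
set~$\mathcal O\subseteq\R^n$, and let~$x:[0,t_f]\to\mathcal O$ be a~$C^1$ trajectory. The
measurement is
\[
z=x(\tau)+\varepsilon\eta ,
\]
where~$\tau$ is uniform on~$[0,t_f]$. The noise~$\eta$ is bounded and independent of~$\tau$,
and has zero mean and a PDF. We make two assumptions.
\begin{enumerate}
\item[(A1)] There is a vector~$v$, with~$|v|=1$, such that~$\theta'\phi(x(t))$ is constant
in~$t$ if and only if~$\theta$ is a multiple of~$v$. Denote by~$L$ the level set
of~$v'\phi$ that contains the trajectory.
\item[(A2)] The PDF~$f_{\bar z}$ is smooth, has compact support in~$\mathcal O$, and is
positive on the trajectory. The gradient of~$v'\phi$ does not vanish
on~$L\cap\supp f_{\bar z}$.
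\end{enumerate}
For~$\theta\ne0$ the function~$\theta'\phi$ is analytic and non-constant, so its critical
set has measure zero. For small~$\varepsilon$ the data lies in~$\{f_{\bar z}>0\}$. Hence the
PDFs in Step~1 exist, and~$\Sigma$ and~$\tilde\Sigma(\theta)$ are positive definite. In this
model we normalize by~$|\theta^i|=1$ and identify~$\theta$ with~$-\theta$.

Let~$K:=\cov\phi(x(\tau))$. Let~$\bar K$ be the covariance of~$\phi(\bar z)$ given
that~$\bar z\in L$, that is, under the probability measure on~$L$ whose surface density is
proportional to~$f_{\bar z}/|\nabla(v'\phi)|$. Both matrices annihilate~$v$. Define
\begin{equation}\label{eq:kappa}
\kappa:=\max_{\theta'v=0,\ \theta\neq0}\ \frac{\theta'\bar K\theta}{\theta'K\theta}.
\end{equation}
This number compares the spread of the surrogate inside the level set with the spread of the
trajectory. It does not depend on the noise.

\subsection{Analysis of the nonlinear model}
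\begin{Theorem}\label{thm:nonlin}
In the nonlinear model the following hold for all sufficiently small~$\varepsilon>0$, with
a constant~$C$ that is independent of~$\varepsilon$ and of the orbit.
\begin{enumerate}
\item[(a)] If~$\kappa>1$ then IRAS has no equilibrium. If~$\kappa<1$ then it has exactly
one,~$\pm\theta_\varepsilon$, and~$|\theta_\varepsilon-v|\le C\varepsilon^2$. In the latter
case every orbit satisfies~$\min_\pm|\theta^i\pm v|\le C\varepsilon$ for all~$i\ge1$.
\item[(b)] If~$\kappa<1/2$ and~$\rho\in(\frac{\kappa}{1-\kappa},1)$ is fixed in advance,
then every orbit satisfies
\[
\min_\pm|\theta^i\pm\theta_\varepsilon|\le C\varepsilon\rho^{\,i}\quad\text{for all } i\ge1 .
\]
\item[(c)] If~$1/2<\kappa<1$ then the equilibrium is unstable.
\end{enumerate}
\end{Theorem}

Part~(a) is the nonlinear counterpart of the main theorem of~\cite{TMM}, with~$\kappa$ in
the role of~$\bar\sigma^2$. Parts~(b) and~(c) match Thm.~\ref{thm:lin} in the limit~$a\to0$,
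where~$\kappa$ corresponds to~$1/b$.

\begin{Remark}\label{rem:small}
The condition~$\kappa<1/2$ can always be met by a suitable surrogate. Multiply any PDF
satisfying~(A2) by~$\exp(-|\xi-x(0)|^2/(2\bar\sigma^2))$ and renormalize. Then~(A2) still
holds. As~$\bar\sigma\to0$ the measure on~$L$ concentrates at~$x(0)$, so~$\bar K\to0$
and~$\kappa\to0$.
\end{Remark}

\section{Applications}\label{sec:app}
\emph{Ribosome flow on a ring.} This model~\cite{RFMR} conserves the total ribosome
density~$x_1+\dots+x_n$. It was used in~\cite{TMM} to test IRAS numerically, with noise
covariance~$\sigma^2I$ and~$\bar\Sigma=\bar\sigma^2I$. Noisy samples of its trajectories do
not follow the Gaussian model analyzed there, but Thm.~\ref{thm:lin} applies to their
distribution. Let~$\gamma$ be the second smallest eigenvalue of the covariance of the
noise-free samples, and assume that~$\gamma>0$. Then~$a=\sigma^2/\bar\sigma^2$
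and~$b=(\sigma^2+\gamma)/\bar\sigma^2$. Hence IRAS finds the total density from every
initial condition if and only if
\[
\sigma^2<\bar\sigma^2\le\sigma^2+\gamma/2 .
\]
For the value~$\bar\sigma^2=2\sigma^2$ used in~\cite{TMM}, this reads~$\gamma\ge2\sigma^2$.

\smallskip
\emph{Shuffled surrogates.} Shuffling each measured variable separately in time, as
in~\cite{PNAS}, corresponds to taking~$f_{\bar z}$ to be the product of the marginals
of~$f_z$. For Gaussian data the~$a_k$ are then the eigenvalues of the correlation matrix, so
they sum to~$n$. If~$n\ge3$ and~$a<b$, then~$n\ge a+(n-1)b>n(a+b)/2$, so~$a+b<2$. Therefore,
with linear functions and exact minimization, IRAS oscillates for almost every initial
condition. Corollary~\ref{cor:sum}(b) removes the oscillation from the output.

\smallskip
\emph{The Lotka--Volterra model.} Consider
\[
\dot x_1=x_1(c_1-c_2x_2),\qquad \dot x_2=x_2(c_3x_1-c_4),\qquad c_j>0,
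\]
on the open positive quadrant, with~$\phi=(x_1,\log x_1,x_2,\log x_2)'$. A first integral
is~$H_1+H_2$, where~$H_1:=c_3x_1-c_4\log x_1$ and~$H_2:=c_2x_2-c_1\log x_2$. Observe a
non-constant solution for at least one period. The gradient of~$H_1+H_2$ vanishes only at
its strict global minimum, which is not in~$L$.

To check~(A1), suppose that~$F_1(x_1)+F_2(x_2)$ is constant along the solution,
with~$F_j\in\mathrm{span}(x_j,\log x_j)$. The closed orbit contains two points with the same
second coordinate and different first coordinates~$\xi_1,\xi_2$. The non-trivial linear
condition~$F_1(\xi_1)=F_1(\xi_2)$ forces~$F_1=\mu H_1$ for some~$\mu\in\R$.
Then~$F_2-\mu H_2$ is constant on an interval, and hence zero. By Thm.~\ref{thm:nonlin} and
Remark~\ref{rem:small}, with a sufficiently concentrated surrogate and sufficiently small
noise, IRAS converges from every initial condition. It recovers the coefficients
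of~$H_1+H_2$, up to scale, with error~$O(\varepsilon^2)$.

\section{Discussion}\label{sec:disc}
In the linear model, IRAS is an inverse iteration whose shift is set by the adversary. When
the surrogate is too wide, the iterates overshoot the first integral and settle
symmetrically on its two sides, so their sum still identifies it. In the nonlinear model
with~$\kappa<1$, a single iteration brings any initial guess close to the first integral.
Convergence is then decided by the spread of the surrogate within the level set.

The nonlinear result is less complete than the linear one. It requires small bounded noise
and a compactly supported surrogate. It does not decide stability at~$\kappa=1/2$ or the
existence of an equilibrium at~$\kappa=1$, and it does not identify the attractor
when~$\kappa>1/2$. Finite samples, and families such as neural networks that are nonlinear
in~$\theta$, also remain to be studied.

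\section*{Appendix: Proofs}
\emph{Proof of Prop.~\ref{prop:cov}}.
Write~$\bar z=\bar\Sigma\theta\,(\theta'\bar z)+e$. Since~$\theta'\bar\Sigma\theta=1$, the
Gaussian vector~$e$ is uncorrelated with~$\theta'\bar z$, and so independent of it. Its
covariance is~$\bar\Sigma-\bar\Sigma\theta\theta'\bar\Sigma$. By~\eqref{eq:cond},~$\tilde z$
is distributed as~$\bar\Sigma\theta\,Y+e$, where~$Y$ is independent of~$e$ and distributed
as~$\theta'z$. Since~$\var Y=\theta'\Sigma\theta$, the formula follows.~\hfill\qed

\medskip
The proof of Thm.~\ref{thm:lin} requires three lemmas. We use coordinates in the
basis~$v^1,\dots,v^n$. Then~$\bar\Sigma=I$, $\Sigma=A:=\diag(a_1,\dots,a_n)$, and for a
normalized~$\theta$,
\[
\tilde\Sigma(\theta)=I+(s-1)\theta\theta',\qquad s:=\theta'A\theta .
\]
With~$\lambda:=\lambda(\theta)\in(0,1]$, every minimizer~$\omega$ of~\eqref{eq:R} satisfies
\begin{equation}\label{eq:eig}
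(A-\lambda I)\omega=\lambda(s-1)(\theta'\omega)\theta .
\end{equation}
If~$\theta_1\ne0$ we write~$\theta\propto(1,u)$, with~$u=(u_2,\dots,u_n)$, so
that~$d_i=|u^i|$. Let~$\Pi$ be the projection of~$u$ on the coordinates with~$a_k=b$. A
superscript~$+$ marks the next iterate.

\begin{Lemma}\label{lem:step}
Let~$\theta\propto(1,u)$, and suppose that~$b>1$ or~$\Pi u\ne0$. Then~$\lambda<b$, and the
next iterate is unique and proportional to~$(1,u^+)$, where
\begin{gather}
u_k^+=-\frac{\lambda-a}{a_k-\lambda}\,u_k,\label{eq:step}\\
(\lambda-a)(1+|u|^2)=\lambda(1-s)(1+u'u^+).\label{eq:sec}
\end{gather}
Moreover,~$1+u'u^+>0$. Consequently~$\lambda-a$ has the sign of~$1-s$, and~$\theta_1^+$ has
the sign of~$\theta_1$. Finally,~$s<1$ implies~$s^+<1$.
\end{Lemma}

\emph{Proof}.
If~$b>1$ then~$\lambda\le1<b$. If~$\Pi u\neq0$ then~$\omega:=(|\Pi u|^2,-\Pi u)$ is
orthogonal to~$\theta$, so~$\lambda\le R(\theta,\omega)=\omega'A\omega/\omega'\omega<b$.

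Now let~$\omega$ be a minimizer. If~$\omega_1=0$, the first row of~\eqref{eq:eig} shows that
the right-hand side vanishes. The other rows then give~$\omega=0$, which is impossible. So
we may take~$\omega=(1,u^+)$. The first row of~\eqref{eq:eig} is then~\eqref{eq:sec}. It
shows that the right-hand side of~\eqref{eq:eig} equals~$(a-\lambda)(1,u)$, and the other
rows give~\eqref{eq:step}.

If~$\lambda\le a$ then~$u'u^+\ge0$ by~\eqref{eq:step}. If~$\lambda>a$ then~$s<1$,
because~$s\ge1$ would give~$\lambda\le R(\theta,v^1)\le a$. In this case~$1+u'u^+>0$
by~\eqref{eq:sec}. In particular~$\theta'\theta^+\ne0$. The last claim follows
from~$s^+=\lambda\bigl(1+(s-1)(\theta'\theta^+)^2\bigr)$.~\hfill\qed

\medskip
Call~$\theta^0$ \emph{generic} if~$\theta^0_1\ne0$, $\Pi u^0\ne0$, and~$s_i\ne1$ for
all~$i$. By Lemma~\ref{lem:step}, its orbit is unique and has~$\Pi u^i\ne0$ for all~$i$.
Along such an orbit define
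\[
p_i:=|\Pi u^i|^2,\qquad q_i:=\frac{\lambda_i-a}{b-\lambda_i},\qquad
e_i:=\frac{|u^i-\Pi u^i|^2}{p_i}.
\]
By~\eqref{eq:step},
\begin{equation}\label{eq:pq}
\Pi u^{i+1}=-q_i\Pi u^i,\qquad p_{i+1}=p_iq_i^2 .
\end{equation}

\begin{Lemma}\label{lem:gen}
Almost every~$\theta^0$ is generic. Along a generic orbit~$e_i\to0$ exponentially. If~$a<1$
then also~$s_i<1$ and~$q_i>0$ for all large~$i$.
\end{Lemma}

\emph{Proof}.
The map~$u\mapsto u^+$ is semi-algebraic on the set~$\{\Pi u\ne0,\ s\neq1\}$. We show that
its fibers are finite. Fix~$u^+$. By~\eqref{eq:step}, a preimage~$u$ is a rational function
of its value~$\lambda\ne a$. Substituting this function in~\eqref{eq:sec} gives an equation
between rational functions of~$\lambda$. Both sides are finite at~$\lambda=0$, where the
left side is negative and the right side is zero. So the equation has finitely many
solutions.

If a semi-algebraic map has finite fibers, then every semi-algebraic subset of its domain
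has the same dimension as its image~\cite[Ch.~4]{vdD}. Since~$a\ne b$, the
set~$\{s=1\}\subset\R^{n-1}$ has dimension at most~$n-2$. The same is therefore true of each
of its iterated preimages. Their union has measure zero, which proves the first claim.

If~$a_k>b$ then one step multiplies~$|u_k|/|\Pi u|$
by~$(b-\lambda)/(a_k-\lambda)\le b/a_k<1$. This proves the second claim.

Let~$a<1$. If~$s_i>1$ for all~$i$, then~$\lambda_i<a$, and~\eqref{eq:step}
gives~$|u^{i+1}|\le(a/b)|u^i|$. Hence~$s_i\to a<1$, a contradiction. So~$s_i<1$ for
some~$i$. By Lemma~\ref{lem:step},~$s_i<1$ and~$q_i>0$ from then on.~\hfill\qed

\medskip
Suppose now that~$a+b<2$, so that~$a<1$. Let
\[
\Delta(p):=(1-a)+(1-b)p,\qquad J:=\{p>0\mid\Delta(p)>0\}.
\]
The open interval~$J$ contains~$(0,1]$. For~$p\in J$ and~$q>0$ define
\[
G(p,q):=pq+\frac{(b-a)q}{a+bq}\cdot\frac{(1+p)^2}{\Delta(p)} .
\]
We will see that~\eqref{eq:sec} reduces to~$G(p_i,q_i)=1$ when~$e_i=0$.
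Since~$\Delta(p)/(1+p)$ is decreasing, both terms of~$G$ have positive partial derivatives
in~$p$ and in~$q$. Also,~$G$ increases from~$0$ to~$\infty$ with~$q$. Thus~$G(p,h(p))=1$
defines a smooth, strictly decreasing function~$h:J\to(0,\infty)$, and~$p\,h(p)<1$. Set
\[
\Phi(p):=p\,h(p)^2 .
\]

\begin{Lemma}\label{lem:scalar}
Suppose that~$a+b<2$. Then:
\begin{enumerate}
\item[(i)] $h(p_*)=1$, so~$\Phi(p)-p$ has the sign of~$p_*-p$.
\item[(ii)] If~$b\ge1$ then~$\Phi<1$ on~$J$. If~$b<1$ then~$J=(0,\infty)$ and
$p\,h(p)>c_0:=\frac{a(1-b)}{b(1-a)}$ on~$J$. In both cases~$\Phi(J)\subseteq J$.
\item[(iii)] For~$0<p<p_*$ we have~$h(p)\,h(\Phi(p))>1$, that is,~$\Phi(\Phi(p))>p$.
\item[(iv)] $|\frac{d\Phi}{dp}(p_*)|<1$.
\end{enumerate}
\end{Lemma}

\emph{Proof}.
The key fact is that clearing denominators in~$G-1$ gives a \emph{symmetric} polynomial.
Indeed, expanding shows that
\begin{equation}\label{eq:Q}
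Q(p,q):=(a+bq)\Delta(p)\bigl(G(p,q)-1\bigr)=\ell_1(pq)\,(p+q)+\ell_0(pq),
\end{equation}
where
\begin{align*}
\ell_1(P)&:=b(1-a)P-a(1-b),\\
\ell_0(P)&:=b(1-b)P^2+(b-a)(1+a+b)P-a(1-a).
\end{align*}

(i) The polynomial~$Q(p,1)$ is the left side of~\eqref{eq:pstar} minus the right side. It
increases for~$p\ge0$, is negative at~$0$, and equals~$4(b-a)$ at~$1$. So it has a unique
positive root~$p_*$, this root is smaller than one, and~$h(p_*)=1$.

(ii) Let~$q:=h(p)$. If~$b\ge1$ then~$\Delta(p)\le1-a\le(b-a)/b$, so~$1\ge pq+bq/(a+bq)$.
Hence~$pq^2\le aq/(a+bq)<a/b<1$. If~$b<1$ then~$\ell_0$ and~$\ell_1$ increase
on~$[0,\infty)$, and
\[
\ell_1(c_0)=0,\qquad \ell_0(c_0)=-\frac{a(b-a)^3}{b(1-a)^2}<0 .
\]
So~$pq\le c_0$ would give~$Q(p,q)<0$, whereas~$Q(p,q)=0$. This proves~(ii). It also shows
that
\begin{equation}\label{eq:lpos}
\ell_1(p\,h(p))>0\quad\text{for all } p\in J
\end{equation}
when~$b<1$. When~$b\ge1$, \eqref{eq:lpos} is immediate from the definition of~$\ell_1$.

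(iii) Here~$q:=h(p)>1$ and~$P:=pq<1$. The pairs~$(p,q)$ and~$(pq^2,1/q)$ have the same
product~$P$. By~\eqref{eq:Q} and~\eqref{eq:lpos},
\[
Q(pq^2,1/q)=Q(pq^2,1/q)-Q(p,q)=-\ell_1(P)(1-P)(q-1/q)<0 .
\]
Thus~$G(\Phi(p),1/q)<1$, and so~$h(\Phi(p))>1/q$.

(iv) By~\eqref{eq:Q},~$q\,\partial_qQ-p\,\partial_pQ=\ell_1(pq)(q-p)$, and this is positive
at~$(p_*,1)$. At this point~$\partial_pQ$ is a positive multiple of~$\partial_pG>0$. Hence
$p_*\partial_pQ/\partial_qQ\in(0,1)$ there, and
$\frac{d\Phi}{dp}(p_*)=1-2p_*\partial_pQ/\partial_qQ\in(-1,1)$.~\hfill\qed

\medskip
\emph{Proof of Thm.~\ref{thm:lin}(a)}.
Here~$b>1$, so Lemma~\ref{lem:step} applies at every step if~$\theta_1^0\ne0$. The factor
in~\eqref{eq:step} has modulus at most~$a/b$ if~$\lambda\le a$. If~$a<\lambda\le1$, its
modulus is at most~$(\lambda-a)/(b-\lambda)\le(1-a)/(b-1)$. So~$d_{i+1}\le\rho d_i$,
and~$d_i\to0$ if~$a+b>2$.

If~$a+b=2$ then~$d_i$ is non-increasing. Suppose that its limit is positive.
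Then~$d_{i+1}/d_i\to1$, and the bounds above force~$\lambda_i\to1$. By continuity
of~$\lambda(\cdot)$, a limit point~$u\ne0$ of the orbit is an equilibrium, so~$u^+=u$. But
for~$\lambda=1$ all the factors in~\eqref{eq:step} are negative, a contradiction.
Thus~$d_i\to0$ in this case too. Since~$\theta_1^i$ keeps its sign, the orbit converges
to~$v^1$ or~$-v^1$.

It remains to show that, when~$a<1$, no orbit stays in the subspace~$\{\theta_1=0\}$. Along
such an orbit~$\lambda_i\le R(\theta^i,v^1)=a$. The matrix~$A-\lambda_iI$ is invertible on
the subspace, so~\eqref{eq:eig} gives~$\theta^{i+1}\propto(A-\lambda_iI)^{-1}\theta^i$.
For~$b\le a_j<a_k$ we have~$0<(a_j-\lambda_i)/(a_k-\lambda_i)\le a_j/a_k$. Hence the line
spanned by~$\theta^i$ converges to the line spanned by the lowest non-zero eigencomponent
of~$\theta^0$. Then~$\lambda_i=R(\theta^i,\theta^{i+1})\to1$, which
contradicts~$\lambda_i\le a<1$.~\hfill\qed

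\medskip
\emph{Proof of Thm.~\ref{thm:lin}(b)}.
Take a generic orbit. By part~(a),~$p_i\to0$
and~$\lambda_i=R(\theta^i,\theta^{i+1})\to1$, so~$q_i\to1$. Since~$e_i\to0$
and~$b-a=2(1-a)$,
\[
|u^i|^2=p_i+o(p_i),\quad (u^i)'u^{i+1}=-p_i+o(p_i),\quad 1-s_i=(1-a)(1-2p_i+o(p_i)).
\]
Now~\eqref{eq:sec} gives~$1-a/\lambda_i=(1-a)(1-4p_i+o(p_i))$. Therefore
\[
1-\lambda_i=\frac{4(1-a)}{a}p_i+o(p_i),\qquad q_i=1-\frac8ap_i+o(p_i).
\]
By~\eqref{eq:pq},~$1/p_{i+1}-1/p_i\to16/a$. So~$i\,p_i\to a/16$, and the claim follows
from~$d_i^2=p_i(1+e_i)$.~\hfill\qed

\medskip
\emph{Proof of Thm.~\ref{thm:lin}(c)}.
Take a generic orbit. By Lemma~\ref{lem:gen} we may discard an even number of iterates and
assume that~$s_i<1$ and~$q_i>0$ for all~$i$.

\emph{Comparison with the scalar map.}
Since~$(\lambda_i-a)/\lambda_i=(b-a)q_i/(a+bq_i)$, Eq.~\eqref{eq:sec} reads
\begin{equation}\label{eq:exact}
1=-(u^i)'u^{i+1}+\frac{(b-a)q_i}{a+bq_i}\cdot\frac{1+|u^i|^2}{1-s_i}.
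\end{equation}
Let~$\hat s_i:=(a+bp_i)/(1+p_i)$, so that~$1-\hat s_i=\Delta(p_i)/(1+p_i)$. The number~$s_i$
is a weighted average of~$\hat s_i<b$ and the eigenvalues~$a_k>b$, and the total weight of
the latter is at most~$e_i$. Together with~\eqref{eq:step}, this gives
\begin{equation}\label{eq:comp}
1\le\frac{-(u^i)'u^{i+1}}{p_iq_i}\le1+e_i,\qquad
1\le\frac{1+|u^i|^2}{1+p_i}\le1+e_i,\qquad 0\le s_i-\hat s_i\le a_ne_i .
\end{equation}
The lower bounds and~\eqref{eq:exact} show that~$p_i\in J$ and~$G(p_i,q_i)\le1$. Hence
\begin{equation}\label{eq:oneside}
q_i\le h(p_i),\qquad p_{i+1}\le\Phi(p_i),\qquad p_ip_{i+1}=(p_iq_i)^2<1 .
\end{equation}
If~$b<1$ then~$1-\hat s_i>1-b>0$. If~$b\ge1$ then~$p_i<1$ for~$i\ge1$, by
Lemma~\ref{lem:scalar}(ii), so~$1-\hat s_i>1-(a+b)/2>0$. In both cases the upper bounds
in~\eqref{eq:comp} now give
\begin{equation}\label{eq:approx}
1-Ce_i\le G(p_i,q_i)\le1\quad\text{for all large } i.
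\end{equation}

\emph{The sequence~$p_i$ eventually stays in a compact subset of~$J$.}
First let~$b\ge1$, and let~$i$ be large. Since~$G(1,q_i)\ge G(p_i,q_i)\ge1/2$, we
have~$q_i\ge c>0$. Since~$G(p_*/2,1)<1$, Eq.~\eqref{eq:approx} shows that~$p_i\le p_*/2$
implies~$q_i>1$. Hence~$p_{i+1}\ge\min\{p_i,c^2p_*/2\}$. So~$p_i$ is bounded away from zero,
and it stays in a compact subset of~$(0,1]\subset J$.

Now let~$b<1$, and write~$q_i=\nu_ih(p_i)$ with~$\nu_i\in(0,1]$. The second term of~$G$
increases with~$q$, so
\[
G(p_i,q_i)\le1-(1-\nu_i)p_ih(p_i)\le1-(1-\nu_i)c_0 .
\]
By~\eqref{eq:approx},~$\sum_i(1-\nu_i)<\infty$, and thus~$\prod_i\nu_i>0$. If~$p_i\le p_*$
then~\eqref{eq:oneside}, the monotonicity of~$h$, and Lemma~\ref{lem:scalar}(i),(iii) give
\[
q_iq_{i+1}\ge\nu_i\nu_{i+1}h(p_i)h(\Phi(p_i))\ge\nu_i\nu_{i+1}.
\]
If~$p_i>p_*$ then~$p_{i+1}<1/p_*$,
so~$p_{i+2}=(p_{i+1}q_{i+1})^2/p_{i+1}\ge\nu_{i+1}^2c_0^2p_*$. In either case
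\[
p_{i+2}\ge\nu_i^2\nu_{i+1}^2\min\{p_i,c_0^2p_*\}.
\]
Hence~$\inf_ip_i>0$. Since~$p_ip_{i+1}<1$, also~$\sup_ip_i<\infty$.

\emph{Convergence.}
Since~$\partial_qG\ge p$, Eq.~\eqref{eq:approx} now gives~$q_i=h(p_i)+O(e_i)$. Therefore
\begin{equation}\label{eq:pseudo}
p_{i+1}=\Phi(p_i)+O(e_i).
\end{equation}
The set~$\Omega\subset J$ of limit points of~$p_i$ is thus compact, and~$\Phi(\Omega)=\Omega$.
Let~$p_-$ and~$p_+$ be its smallest and largest elements. Choose~$y_1,y_2\in\Omega$
with~$\Phi(y_1)=p_+\ge y_1$ and~$\Phi(y_2)=p_-\le y_2$. By
Lemma~\ref{lem:scalar}(i),~$y_1\le p_*\le y_2$. Since~$\Phi(p_*)\le y_2\le\Phi(y_1)$, there
is~$y\in[y_1,p_*]$ with~$\Phi(y)=y_2$. Then~$\Phi(\Phi(y))=p_-\le y$, and
Lemma~\ref{lem:scalar}(iii) forces~$y=p_*$. It follows that~$p_-=p_*$, hence~$y_1=p_*$, and
hence~$p_+=p_*$.

Thus~$p_i\to p_*$. The convergence is exponential by~\eqref{eq:pseudo},
Lemma~\ref{lem:scalar}(iv), and the exponential decay of~$e_i$. Finally,~\eqref{eq:pq} and
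$q_i>0$ give
\[
u^i=(-1)^i\sqrt{p_i}\,\frac{\Pi u^0}{|\Pi u^0|}+O(\sqrt{e_i}).
\]
Since~$\theta_1^i$ keeps its sign, the claim follows.~\hfill\qed

\medskip
\emph{Proof of Corollary~\ref{cor:sum}}.
Part~(b), and sufficiency in part~(a), follow from Thm.~\ref{thm:lin}. The
condition~$a+b\ge2$ is necessary by Thm.~\ref{thm:lin}(c). If~$a\ge1$ then
$A-\tilde\Sigma(v^2)=\diag(a-1,0,a_3-1,\dots,a_n-1)\succeq0$. So~$v^2$ is an equilibrium,
and it gives a constant orbit.~\hfill\qed

\medskip
We turn to the nonlinear model. IRAS is unaffected by adding constants to the basis
functions or by an invertible linear change of basis. Such a change alters distances between
lines by at most a constant factor. We may therefore assume that~$\phi=(g_0,\psi)$
and~$v=(1,0)$, where~$g_0=0$ on~$L$ and~$\cov\psi(x(\tau))=I$. Then~$\kappa=|B_0|$,
where~$B_0$ is the covariance of~$\psi(\bar z)$ given that~$\bar z\in L$. Write
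\[
\Sigma=\begin{bmatrix}\alpha&\beta'\\ \beta&W\end{bmatrix}.
\]
We have~$g_0(z)=\varepsilon\nabla g_0(x(\tau))'\eta+O(\varepsilon^2)$
and~$\psi(z)=\psi(x(\tau))+O(\varepsilon)$. The variable~$\nabla g_0(x(\tau))'\eta$ has
positive variance by~(A2), and it is uncorrelated with~$\psi(x(\tau))$. Hence
\begin{equation}\label{eq:data}
c\varepsilon^2\le\alpha\le C\varepsilon^2,\qquad\beta=O(\varepsilon^2),\qquad
W=I+O(\varepsilon).
\end{equation}
Let~$U_\delta$ be the set of normalized vectors proportional to some~$(1,u)$
with~$|u|<\delta$. The next lemma says that, away from~$v$, the adversary cannot make the
true first integral nearly constant on the surrogate.

\begin{Lemma}\label{lem:far}
For every~$\delta>0$ there is~$c_\delta>0$ such that~$v'\tilde\Sigma(\theta)v\ge c_\delta$
for all normalized~$\theta\notin U_\delta$ and all sufficiently small~$\varepsilon$.
\end{Lemma}

\emph{Proof}.
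By compactness it suffices to prove the bound for~$\theta$ near a given~$\hat\theta$ that is
not a multiple of~$v$. By~(A1), the function~$t\mapsto g(x(t);\hat\theta)$ has a non-zero
derivative at some~$t_0\in(0,t_f)$. In particular,~$\nabla g(\cdot;\hat\theta)\neq0$ at the
point~$x(t_0)$, where~$f_{\bar z}>0$. Use~$g(\cdot;\theta)$ as one of the local coordinates
near this point. This gives an open interval~$Y$ containing~$g(x(t_0);\hat\theta)$, and
$c_1>0$, such that~$f_{\bar z}^\theta\ge c_1$ almost everywhere on~$Y$ for all~$\theta$
near~$\hat\theta$.

Next, choose an interval~$I_0$ around~$t_0$ and~$c_2>0$ with the following property. For
all~$\theta$ near~$\hat\theta$, all small~$\varepsilon$, and all values of~$\eta$, the
map~$t\mapsto g(x(t)+\varepsilon\eta;\theta)$ sends~$I_0$ into~$Y$, and its derivative
on~$I_0$ has modulus at least~$c_2$. The event~$\{\tau\in I_0\}$ has a fixed
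probability~$\pi_0>0$. It contributes to~$f_z^\theta$ a part~$f_0\le f_z^\theta$ that
vanishes outside~$Y$, is bounded by~$1/(c_2t_f)$, and has integral~$\pi_0$. Therefore
\[
f_{\tilde z}\ge F:=f_{\bar z}\cdot(f_0/f_{\bar z}^\theta)(g(\cdot;\theta)),\qquad
\int F=\pi_0,\qquad F\le\frac{f_{\bar z}}{c_1c_2t_f}.
\]
Since~$g_0(\bar z)$ has a PDF, there is~$r_0>0$ such that it falls in any given interval of
length~$2r_0$ with probability at most~$\pi_0c_1c_2t_f/2$. So for every~$y\in\R$ the
set~$\{|g_0-y|>r_0\}$ has~$F$-mass at least~$\pi_0/2$. Taking~$y=\E g_0(\tilde z)$
gives~$\var g_0(\tilde z)\ge\pi_0r_0^2/2$.~\hfill\qed

\medskip
\emph{Proof of Thm.~\ref{thm:nonlin}}.
Throughout,~$\delta$ is first chosen small, and then~$\varepsilon$ is taken small depending
on~$\delta$.

\emph{Far from~$v$.}
Let~$\theta\notin U_\delta$. By Lemma~\ref{lem:far},
$\lambda(\theta)\le R(\theta,v)\le\alpha/c_\delta=O(\varepsilon^2)$, so~$\theta$ is not an
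equilibrium. The matrices~$\tilde\Sigma(\theta)$ are uniformly bounded, because~$f_{\bar z}$
has compact support. So the next iterate~$\omega$
satisfies~$\omega'\Sigma\omega=O(\varepsilon^2)$. By~\eqref{eq:data}, it lies
within~$O(\varepsilon)$ of~$v$ or~$-v$.

\emph{The surrogate near~$v$.}
Let~$\theta\propto(1,u)$ with~$|u|\le\delta$. Put~$g_u:=g_0+u'\psi$
and~$\nu:=\varepsilon+|u|$. For a smooth function~$F$ on~$\mathcal O$, the surface integral
\[
\int_{\{g_u=y\}}\frac{F f_{\bar z}}{|\nabla g_u|}
\]
is a smooth function of~$(u,y)$ near~$(0,0)$. Indeed, by~(A2) the compact
set~$L\cap\supp f_{\bar z}$ is covered by finitely many charts in which~$g_u$ can serve as a
coordinate, and a partition of unity reduces the claim to these charts. For~$F=1$ the
integral is positive at~$(0,0)$. Hence
\[
M_1(u,y):=\E[\psi(\bar z)\mid g_u(\bar z)=y],\qquad
M_2(u,y):=\E[\psi(\bar z)\psi(\bar z)'\mid g_u(\bar z)=y]
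\]
are smooth near~$(0,0)$. They do not depend on~$\varepsilon$.

The random variable~$Y_u:=g_u(z)$ is bounded by~$C\nu$, and~$\partial_uY_u$ is bounded.
By~\eqref{eq:cond},
\begin{align*}
r&:=\cov\bigl(\psi(\tilde z),g_u(\tilde z)\bigr)=\cov\bigl(M_1(u,Y_u)-M_1(u,0),\,Y_u\bigr),\\
B&:=\cov\psi(\tilde z)=\E M_2(u,Y_u)-\E M_1(u,Y_u)\,\E M_1(u,Y_u)' .
\end{align*}
In the last expression for~$r$, both arguments are~$O(\nu)$ and have bounded derivatives
in~$u$. Therefore, with constants independent of~$\delta$ and~$\varepsilon$,
\begin{equation}\label{eq:rB}
r=O(\nu^2),\qquad\partial_ur=O(\nu),\qquad B=B_0+O(\nu),\qquad\partial_uB=O(1).
\end{equation}
Since~$g_w=g_u+(w-u)'\psi$, the ratio~\eqref{eq:R} at~$\omega=(1,w)$ equals~$S(w)/N(u,w)$,
where
\begin{align*}
S(w)&:=\alpha+2\beta'w+w'Ww,\\
N(u,w)&:=S(u)+2r'(w-u)+(w-u)'B(w-u).
\end{align*}
At~$\omega=(0,w)$ the ratio is~$w'Ww/w'Bw$. If~$\kappa>1$, this is smaller than one for
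some~$w$, so~$\theta$ is not an equilibrium. Together with the first step, this proves the
first claim in~(a).

From now on let~$\kappa<1$. Then~$W-\lambda B\succeq W-B\succeq cI$. In particular, the ratio
at any~$(0,w)$ exceeds one, so every minimizer is proportional to some~$(1,w)$. The
first-order condition is
\begin{equation}\label{eq:T}
(W-\lambda B)w=\lambda r-\beta-\lambda Bu .
\end{equation}
It determines~$w=:T(u)$ uniquely. So~$\lambda$ is a simple generalized eigenvalue,
and~$\lambda$ and~$T$ are~$C^1$ functions of~$u$.

\emph{Proof of (a).}
If~$u$ is an equilibrium then~\eqref{eq:T}, with~$\lambda=1$ and~$w=u$,
gives~$Wu=r-\beta$. Conversely, this equation implies that
\[
S(w)-N(u,w)=(w-u)'(W-B)(w-u)\ge0\quad\text{for all } w,
\]
so~$u$ is an equilibrium. By~\eqref{eq:data} and~\eqref{eq:rB}, the
map~$u\mapsto W^{-1}(r-\beta)$ has Lipschitz constant at most~$1/2$ on the
ball~$|u|\le\delta$, and its value at zero is~$O(\varepsilon^2)$. So it has exactly one fixed
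point~$u_\varepsilon$ in this ball, and~$u_\varepsilon=O(\varepsilon^2)$.

By~\eqref{eq:data} and~\eqref{eq:rB} we also have~$N(u,0)\ge c\nu^2$.
Hence~$\lambda\le\alpha/N(u,0)\le C\varepsilon^2/\nu^2$. Now~\eqref{eq:T} gives
\[
|T(u)|\le C(\varepsilon^2+\lambda|u|)\le C\varepsilon .
\]
Together with the first step, this shows that every iterate with~$i\ge1$ is
within~$C\varepsilon$ of~$v$ or~$-v$.

\emph{The Jacobian.}
Fix~$\Lambda>0$ and suppose that~$|u|\le\Lambda\varepsilon^2$. The constants in this step
may depend on~$\Lambda$. By~\eqref{eq:T},~$w=T(u)=O(\varepsilon^2)$. So~$S(w)$ and~$N(u,w)$
are both~$\alpha+O(\varepsilon^4)$, and~$\lambda=1+O(\varepsilon^2)$. Also,
$\partial_uN(u,w)=O(\varepsilon^2)$ by~\eqref{eq:data} and~\eqref{eq:rB}. Since~$w$ is a
critical point of the ratio,
\[
\partial_u\lambda=-\lambda\,\frac{\partial_uN}{N}=O(1).
\]
Write~\eqref{eq:T} as~$Ww+\beta=\lambda r+\lambda B(w-u)$ and differentiate in~$u$. The
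derivative of~$\lambda r$ is~$O(\varepsilon)$. The derivative of~$\lambda B$ is~$O(1)$, and
it multiplies~$w-u=O(\varepsilon^2)$.
Thus~$(W-\lambda B)\partial_uT=-\lambda B+O(\varepsilon)$, that is,
\begin{equation}\label{eq:jac}
\partial_uT=-(I-B_0)^{-1}B_0+O(\varepsilon).
\end{equation}
The leading matrix is symmetric, with norm~$\kappa/(1-\kappa)$.

\emph{Proof of (c).}
If~$\kappa>1/2$ then, by~\eqref{eq:jac}, the Jacobian at~$u_\varepsilon$ has an eigenvalue of
modulus larger than one. So the equilibrium is unstable.

\emph{Proof of (b).}
Fix~$\rho_0\in(\frac\kappa{1-\kappa},\rho)$. By~\eqref{eq:T}, \eqref{eq:data}
and~\eqref{eq:rB}, for small~$\delta$ we have~$|T(u)|\le\rho_0|u|+C\varepsilon^2$
whenever~$|u|\le\delta$. Since~$u_\varepsilon=O(\varepsilon^2)$, there is~$C_1$ such that
\[
|T(u)-u_\varepsilon|\le\rho_0|u-u_\varepsilon|+C_1\varepsilon^2 .
\]
If~$|u-u_\varepsilon|\ge C_1\varepsilon^2/(\rho-\rho_0)$, this gives
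\begin{equation}\label{eq:contr}
|T(u)-u_\varepsilon|\le\rho\,|u-u_\varepsilon| .
\end{equation}
Otherwise, the segment from~$u_\varepsilon$ to~$u$ lies in a ball of
radius~$\Lambda\varepsilon^2$ about zero, with~$\Lambda$ independent of~$\varepsilon$.
Then~\eqref{eq:contr} follows from~\eqref{eq:jac}. So~\eqref{eq:contr} holds
whenever~$|u|\le\delta$. By part~(a), every orbit has~$|u^i|\le C\varepsilon\le\delta$ for
all~$i\ge1$. Iterating~\eqref{eq:contr} proves~(b).~\hfill\qed

\end{document}
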